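# The Pseudoflow Algorithm: Tight Lower Bounds on Mergers and Flow Updates

Claude

*Autonomous unpublished manuscript*

We determine how many mergers Hochbaum's pseudoflow algorithm needs when started from the simple normalized tree on a graph with $n$ nodes and $m$ arcs. We construct networks on which the lowest label and highest label variants perform $\Omega(mn)$ mergers, along paths of total length $\Omega(mn^2)$. Both bounds match the known upper bounds. For the lowest label variant they hold under every resolution of ties. For the highest label variant they hold under every resolution of ties if the initial labels are distances, and from unit labels if roots of label one are taken in input order. With flows updated arc by arc, highest label pseudoflow is therefore slower in the worst case than highest label push-relabel, by a factor of order $\sqrt m$.

We also find the limit for arbitrary merger selection rules. On some networks every rule needs $m+n-2$ mergers. Conversely, $m+n-2$ suitably chosen mergers always suffice, even for an entire monotone parametric sequence known in advance. These mergers are derived from an optimal solution and do not by themselves give a faster algorithm.

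*Subject classifications:* flow algorithms; pseudoflow algorithm; worst-case examples; highest label; parametric flow.

## 1. Introduction

The pseudoflow algorithm of Hochbaum (2008) finds a minimum cut by maintaining a forest whose roots hold excesses and deficits. Its basic operation, a *merger*, attaches a tree with excess to another tree. The entire excess is then pushed toward the new root, and the forest is split wherever an arc cannot carry it. The running time depends on the number of mergers and on the lengths of their paths.

Hochbaum showed that distance labels limit the number of mergers to $O(mn)$. This gives time $O(mn\log n)$ with dynamic trees, and $O(mn^2)$ when flows are updated one arc at a time. The algorithm is among the fastest in computational studies (Chandran and Hochbaum 2009, Jensen et al. 2022). Hochbaum and Orlin (2013) obtained bounds of $O(n^3)$ and $O(mn\log(n^2/m))$ for new implementations of the highest label variant. We know of no earlier examples that attain the $O(mn)$ and $O(mn^2)$ bounds for the original variants.

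Such examples exist for older methods. Zadeh (1972, 1973) forced shortest augmenting paths to cross a bipartite graph in alternating directions, also under tie-breaking variants. Galil (1981) gave tight examples for blocking-flow algorithms. Cheriyan and Maheshwari (1989) did so for preflow algorithms, and showed that the highest label rule reduces the time of push-relabel to $O(n^2\sqrt m)$. One might expect this rule to help pseudoflow in the same way. We show that it does not.

Our networks borrow Zadeh's alternating bipartite graph. The new difficulty is to control when flow reaches it. A merger moves the whole excess of a tree, and relabeling levels the labels within a tree, so a long path need not delay the flow at all. We use two different devices to enforce the timing, one for each variant.

We also ask what a selection rule could achieve without labels. This resembles the diameter problem for network-flow polytopes, for which Borgwardt et al. (2018) proved the Hirsch bound $m+n-1$. That result does not apply to mergers. A merger must go from a strong tree to a weak one, its amount cannot be chosen, and it may remove many arcs from the forest.

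Our results, all for the simple initial tree, are the following.

1. The lowest label variant can require $\Omega(mn)$ mergers and $\Omega(mn^2)$ arc updates, however ties are broken, with or without global relabeling as defined in §2.2.
2. The same holds for the highest label variant if it begins with a global relabeling. From unit labels it holds if roots of label one are taken in input order.
3. Every selection rule needs $m+n-2$ mergers on certain stars. For $n\ge4$ and each $m$ with $n-2\le m\le n-2+\lfloor n^2/4\rfloor$, there is a network on which every rule needs $m+n-4$.
4. For every network with $n\ge2$ and every monotone parametric sequence given in advance, some execution solves all the instances in order with at most $m+n-2$ mergers in total.

Section 2 fixes the model. Section 3 describes the part common to the two worst-case networks, and §§4 and 5 complete them. Sections 6 and 7 treat arbitrary selection rules. Section 8 compares the bounds.

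## 2. Preliminaries and Notations

### 2.1. Normalized Trees and Mergers

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, and at most one arc between any two nodes. Capacities $c_a$ are positive and may be infinite. Each node has a weight $w_v$. A positive weight represents a saturated arc from the source, and a negative weight a saturated arc to the sink. The source, the sink, and their arcs are not counted in $n$ and $m$.

A *pseudoflow* is a vector $f$ with $0\le f\le c$. The *excess* $\mathrm{ex}(v)$ is $w_v$ plus the inflow minus the outflow at $v$. A negative excess is a *deficit*. A pair $(u,v)$ is *residual* if it is an unsaturated arc or the reverse of an arc with positive flow. An arc is *free* if it is residual in both directions.

A *normalized tree* is a pseudoflow together with a rooted spanning forest, such that:

- only roots have nonzero excess;
- every out-of-tree arc has flow zero or is saturated;
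- every tree edge is residual from parent to child.

The components are called *branches*. A branch and its nodes are *strong* if its root has positive excess, and *weak* otherwise. The *simple tree* has $f=0$ and singleton branches. Every execution in this paper starts from it.

To *renormalize*, scan the nonroot nodes, children before parents. A node with excess $\delta>0$ pushes to its parent the minimum of $\delta$ and the residual capacity. If $\delta$ exceeds that capacity, the edge is *split* and the node becomes a root. A push of a positive amount along one edge is an *arc update*.

A *merger* uses a residual pair $(y,z)$ with $y$ strong and $z$ in another branch. It reroots the branch of $y$ at $y$, makes $y$ a child of $z$, and renormalizes. The *generic algorithm* performs mergers with $z$ weak. When none is available the tree is *optimal*, and the strong nodes form the source set of a minimum cut (Hochbaum 2008, Lemma 3.1 and Corollary 4.1).

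The flow on an arc changes only while the arc is in the tree. A node with nonnegative excess never acquires a deficit.

### 2.2. The Labeling Variants

Each node has a label $l(v)$, initially one. A branch whose root has label $n+1$ is *retired*. A step selects a strong, unretired root, say of label $\ell$, and a node $y$ of label $\ell$ in its branch. It then does one of the following:

- It merges along a residual pair $(y,z)$ with $l(z)=\ell-1$.
- If $y$ has no such pair and no child of label $\ell$, it increases $l(y)$ by one.

The *lowest label* variant selects a root with $\ell$ minimum, and the *highest label* variant one with $\ell$ maximum. In the latter, $z$ may be strong. An execution does not end while a residual path leads from a positive excess to a deficit. The basic scheme in §6.3 of Hochbaum (2008) is the lowest label variant with consecutive relabelings combined.

Labels never decrease, and the steps preserve the following properties (Hochbaum 2008, §§6.3–7.2).

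**(L1)** $l(u)\le l(v)+1$ for every residual pair $(u,v)$.

**(L2)** The label of a child is at least that of its parent.

**(L3)** Every node with a deficit has label one.

By (L2) and the choice of $y$, we also have:

**(L4)** Flow is never pushed to a node of higher label.

We formalize *global relabeling* as replacing $l$ by the pointwise largest labeling that is at most $n+1$ and satisfies (L1)–(L3). This labeling exists because the conditions are preserved by pointwise maxima. On the simple tree it is one plus the distance to the nearest deficit, capped at $n+1$.

A *plain* execution uses no global relabeling. An execution *with global relabeling* performs one at the start and may perform others between any two steps.

The *free arcs* version of a variant also splits an edge when $\delta$ equals its residual capacity.

## 3. The Worst Case of the Labeling Variants

**Theorem 3.1.** *Let $k\ge1$ and $k\le d\le k^2$ be integers. There are networks $G_{\rm low}$, with $26k+77$ nodes and $d+27k+78$ arcs, and $G_{\rm high}$, with $7k+21$ nodes and $d+9k+23$ arcs, such that each of the following performs at least $kd$ mergers and $2k^2d$ arc updates:*

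1. *every execution of the lowest label variant on $G_{\rm low}$, plain or with global relabeling;*
2. *every execution of the highest label variant with global relabeling on $G_{\rm high}$;*
3. *every plain execution of the highest label variant on $G_{\rm high}$ that breaks ties among strong roots of label one by input order.*

*The same holds for the free arcs versions.*

Here $n=\Theta(k)$ and $m=\Theta(d)$, so the bounds are $\Omega(mn)$ and $\Omega(mn^2)$. Each network consists of a *core* and a *feeder*. This section analyzes the core, and §§4 and 5 complete the proof.

### 3.1. The Core

Set
$$R=k+3,\quad N=200k,\quad F=(d+1)N,\quad K=4F,\quad M=(R+1)K,\quad \lambda_j=4j+3.$$
The core has four parts.

- **The drain** has nodes $q_1,\dots,q_L$, where $L=\lambda_R$, and arcs $(q_i,q_{i-1})$ of infinite capacity. Each $q_i$ with $i\ge2$ has weight one. The weight of $q_1$ is $-1$ minus the sum of all positive weights in the network.
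- **Two sides** are indexed by $\sigma\in\{0,1\}$. Side $\sigma$ has a *hub* $h_\sigma$ of weight one and $k$ *leaves* of weight $M+1$. Each leaf has a *spoke*, an arc of infinite capacity to its hub. Indices of sides and hubs are read modulo two.
- **The cross arcs** are any $d$ distinct arcs from leaves of side 0 to leaves of side 1. Each has capacity $N$.
- **The outlets** are numbered $j=0,\dots,R$. Outlet $j$ is the arc $(h_j,q_{\lambda_j})$. Its capacity is $kM+2F$ for $j\le1$, and $K$ for $j\ge2$.

The feeder is joined to the core only by arcs into the hubs. In both networks $n<N$, all finite capacities are multiples of $N$, and all weights except that of $q_1$ are congruent to one modulo $N$.

The node $q_1$ always has a deficit. It is therefore a root of label one, and (L1) gives $l(q_i)\le i$.

**Lemma 3.1.** *Every tree arc is free, and every root has nonzero excess.*

**Proof.** Let $X$ be the set of nodes below a tree edge. It has zero excess and does not contain $q_1$. Every other arc with one end in $X$ is out of tree and carries a multiple of $N$. The flow on the edge is thus congruent to $\pm|X|\not\equiv0$, so it is at neither bound. Similarly, a branch $X$ without $q_1$ has excess congruent to $|X|$. □

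It follows that each merger updates every edge of its path. It also follows that the free arcs version makes the same splits as the ordinary one, since they differ only when the ordinary version leaves a nonfree arc in the tree.

### 3.2. Orderly Executions

The feeder supplies *loads* numbered $2,\dots,R$. Load $j$ consists of $K$ units sent to $h_j$ by a designated merger, called its *release*. Let $\nu_\sigma$ be the number of loads released so far to side $\sigma$.

**Definition 3.1.** An initial segment of an execution is *orderly* if it satisfies the following.

**(O1)** The flow from the feeder into $h_\sigma$ always lies between $\nu_\sigma K$ and $\nu_\sigma K+10R$.

**(O2)** Loads are released in the order $2,3,\dots$. Just before each release, neither side has any excess.

**(O3)** Whenever outlet $j$ is a merger arc, $l(q_{\lambda_j})=\lambda_j$.

**(O4)** After load 2 is released, the head of every outlet with positive flow is in a branch whose root has label at most two.

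All side nodes have nonnegative excess. Since $k+1+10R+dN<F$, condition (O1) gives
$$kM+\nu_\sigma K-F\;<\;\mathrm{ex}(\text{side }\sigma)+(\text{flow on the outlets of }h_\sigma)\;<\;kM+\nu_\sigma K+F. \tag{1}$$

**Lemma 3.2.** *At any time in an orderly segment, let $j$ be the last load released to side $\sigma$, or let $j=\sigma$ if there is none.*

*(a) Once outlet $i$ has been a merger arc, $l(h_i)\ge\lambda_i+1$, the flow on outlet $i$ is positive and never decreases, and all lower-numbered outlets of $h_i$ are saturated.*

*(b) Outlet $j$ is unsaturated, and $l(h_\sigma)\le\lambda_j+1$.*

*(c) If side $\sigma$ has no excess, then outlet $j$ has been a merger arc.*

**Proof.** (a) The first merger on outlet $i$ goes from the hub to the drain, so $l(h_i)=\lambda_i+1$ by (O3). From then on, (L4) prevents flow from returning through this outlet. The heads of lower-numbered outlets have labels below $\lambda_i$, so those outlets of $h_i$ are saturated by (L1).

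(b) If outlet $j$ were saturated, then by (a) the outlets of $h_\sigma$ would carry at least $kM+2F+\nu_\sigma K$. This contradicts (1). The label bound follows from (L1).

(c) By (a) and (b), no outlet of $h_\sigma$ numbered above $j$ has been used. By (1), its outlets carry more than $kM+\nu_\sigma K-F$. This amount is positive. For $j\ge2$ it also exceeds $kM+2F+(\nu_\sigma-1)K$, the total capacity of its outlets below $j$. □

In particular, side nodes have labels at most $\lambda_R+2<n$, and each has a residual path to $q_1$.

**Lemma 3.3.** *In an orderly segment, every spoke is a tree arc from the release of load 2 onward.*

**Proof.** Just before that release, the sides have no excess. Afterward no outlet flow decreases. The feeder inflow to a side grows by at most $RK+10R$, and its net cross inflow grows by at most $dN$. The excess of a side therefore stays below $RK+F$. Each spoke then carries more than
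$$M-F-(RK+F)=2F>0.$$
Its capacity is infinite, so it is in the tree. □

**Lemma 3.4.** *An orderly segment that releases all loads contains at least $kd$ mergers and $2k^2d$ arc updates.*

**Proof.** For $2\le j\le R-1$, let $t_j$ be the first merger on outlet $j$. By Lemma 3.2 and (O2), it occurs after load $j$ is released and before load $j+1$ is released.

Just before $t_j$, we have $l(h_j)=\lambda_j+1$, and outlet $j-1$ is unsaturated. Suppose some cross arc were residual from side $j$ to side $j-1$. Together with two spokes and outlet $j-1$, it would form a residual path of four arcs from $h_j$ to $q_{\lambda_{j-1}}$. Then (L1) would give $l(h_j)\le\lambda_{j-1}+4=\lambda_j$, a contradiction.

Thus, for $3\le j\le R-1$, every cross arc is at one bound at $t_{j-1}$ and at the other at $t_j$. In between it serves as a merger arc from side $j$ to side $j-1$. This gives $(R-3)d=kd$ mergers.

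Consider the head $z$ of one of these mergers. The spoke of $z$ is in the tree by Lemma 3.3, and outlet $j-1$ is in the tree by Lemma 3.2(a,b). By (O4), the root of the branch of $z$ has label at most two. Also, $l(z)\ge l(h_{j-1})-1\ge\lambda_{j-1}$.

Labels differ by at most one across a free arc. The path from $z$ to its root therefore has at least $\lambda_{j-1}-2=4j-3$ edges, all of which are updated. The total is at least
$$d\sum_{j=3}^{k+2}(4j-3)\ge2k^2d.\qquad□$$

## 4. The Lowest Label Variant

The feeder of $G_{\rm low}$ consists of two paths, called *timers*. Timer $\sigma$ has nodes $u_{\sigma,1},\dots,u_{\sigma,10R}$ and arcs $(u_{\sigma,i},u_{\sigma,i-1})$ of infinite capacity, where $u_{\sigma,0}$ denotes $h_\sigma$. For $2\le j\le R$, the node $u_{j\bmod2,\,10j}$ has weight $K+1$, and its first merger is the release of load $j$. All other timer nodes have weight one.

The lowest label rule will make the two timers advance at nearly the same rate.

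**Lemma 4.1.** *Every execution in part 1 of Theorem 3.1 is orderly and releases all loads.*

**Proof.** In this variant the head of every merger is weak. Since only $q_1$ has negative weight, Lemma 3.1 shows that its branch is the only weak one.

Say that a timer node, or a drain node other than $q_1$, *joins* when it is first the tail of a merger. Until then it is a strong singleton whose only residual arc leads to the node of next lower index. The nodes of each path therefore join in order of index.

A joined drain node stays in the branch of $q_1$, because its tree path to $q_1$ has infinite capacity. By induction, $q_i$ joins with label $i$. The head of an outlet must have joined before that outlet is used. This proves (O3) and (O4).

A joined timer node has no outgoing residual pair outside the tree, so it is never a merger tail again. Its upward edge has infinite capacity and is never split. It thus remains a descendant of its hub, with zero excess. The flow from a timer into its hub equals the total weight of its joined nodes, which proves (O1).

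Let $i_\sigma$ be the number of joined nodes in timer $\sigma$, and define its *offset* by
$$\alpha_\sigma=l(u_{\sigma,i_\sigma})-i_\sigma.$$
Joining does not change the offset. Hence offsets are nondecreasing and at least one. We prove (O2) and
$$|\alpha_0-\alpha_1|\le8 \tag{2}$$
together, by induction over the execution. Three kinds of events matter.

*An ordinary relabeling of $u_{\sigma,i_\sigma}$.* If $i_\sigma=0$, the new offset is $l(h_\sigma)\le8$ by Lemma 3.2(b). Otherwise the node had the label of its root, which is at most $l(h_\sigma)$. With $j$ as in Lemma 3.2, the new offset is at most $\lambda_j+2-i_\sigma$. This is at most eight, since either $j\le1$ or $i_\sigma\ge10j$. Raising an offset to at most eight preserves (2).

*A global relabeling.* Each timer meets the rest of the graph only at its hub, and its tree edges lead up to that hub. The largest labeling therefore has $l(u_{\sigma,i})=l(h_\sigma)+i$, a value below $n$. So $\alpha_\sigma=l(h_\sigma)$. Before the first release, both hub labels lie in $[1,8]$. If load $j$ was the last one released, then Lemma 3.2 and (O2) place both in $[\lambda_{j-2}+1,\lambda_j+1]$. In either case (2) holds.

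*The release of load $j$ from timer $\sigma$.* The joining node has label $10j+\alpha_\sigma$, the lowest among strong nodes. If the other timer $\sigma'$ has a node that has not joined, the first such node is strong and has label at most $i_{\sigma'}+1+\alpha_{\sigma'}$. By (2),
$$i_{\sigma'}\ge10j-9>10(j-1).$$
This also holds if all its nodes have joined. So for $j\ge3$, load $j-1$ has been released, and by induction the loads released so far are exactly $2,\dots,j-1$. By Lemma 3.2(b) and (L1), all side nodes have labels at most $\lambda_{j-1}+2=4j+1<10j$. They are therefore weak and have no excess. This proves (O2).

Finally, an unreleased load has a residual path to $q_1$, so the execution cannot end before releasing it. □

## 5. The Highest Label Variant

The feeder of $G_{\rm high}$ is a *conveyor* with nodes $p_1,\dots,p_{R+1}$ and two kinds of arcs:

- *belt arcs* $(p_j,p_{j+1})$ of capacity $C_j=(R+1-j)(K+N)$, for $1\le j\le R$;
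- *chutes* $(p_j,h_j)$ of capacity $K$, for $2\le j\le R$.

The weight of $p_1$ is $C_1+1$, the weights of $p_2,\dots,p_R$ are $1-N$, and the weight of $p_{R+1}$ is $1-2K$. The merger on chute $j$ is the release of load $j$. The input order lists $q_1,\dots,q_L$, then the side nodes, then the conveyor.

The undelivered supply always sits next to a deficit. Its label stays low, so it must wait while the core is processed.

**Lemma 5.1.** *Every execution in parts 2 and 3 of Theorem 3.1 satisfies* (O3). *When $(p_1,p_2)$ is first used, $l(q_i)=i$ for all $i$, and all side nodes have labels at least three.*

**Proof.** An initial global relabeling gives $l(q_i)=i$ and side labels of at least four. The drain labels cannot change afterward.

In a plain execution, $q_2,\dots,q_L$ are selected first, in this order. Once selected, $q_i$ becomes the unique highest strong root. It rises to label $i$ and merges into $q_{i-1}$ without a split. Thus (O3) holds, and the execution is orderly up to the first selection of $p_1$.

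At that selection no other strong root remains, so the sides have no excess. By Lemma 3.2(a,c), both hubs have labels at least four. Every spoke carries at least $M+1-dN>0$, so (L1) gives the leaves labels at least three. □

**Lemma 5.2.** *Every execution in parts 2 and 3 of Theorem 3.1 is orderly and releases all loads.*

**Proof.** Call the first merger on $(p_j,p_{j+1})$ *event $j$*. We show by induction that event $j$ occurs for $1\le j\le R$, and that just before it:

- $p_j$ is a singleton of label two, with excess $C_j+K+1$, or $C_1+1$ if $j=1$;
- $p_1,\dots,p_{j-1}$ are retired singletons;
- exactly the loads $2,\dots,j-1$ have been released, and the segment so far is orderly.

This holds for $j=1$ by Lemma 5.1.

At event $j$ the highest unretired strong root has label two. By Lemma 5.1, no side node and no $q_i$ with $i\ge3$ has excess. Each arc $(q_i,q_{i-1})$ with $i\ge3$ then has positive flow, since it is the only arc leaving the set $\{q_i,\dots,q_L\}$ of positive weight. By (L4) that flow never decreases. Hence $q_2,\dots,q_L$ stay in one branch from event 1 onward, and (L2) gives (O4).

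Event $j$ saturates and splits the belt arc. It leaves excess $K+1$ at $p_j$, or excess one if $j=1$. If $j=R$, then $p_{j+1}$ stays weak. Otherwise $p_{j+1}$ becomes a strong singleton of label one, with excess
$$C_j+1-N=C_{j+1}+K+1.$$

The node $p_{j+1}$ cannot be selected while $p_j$ is an unretired strong singleton. Indeed, until the next global relabeling, $l(p_{j+1})=1<l(p_j)$. After a global relabeling, $l(p_{j+1})\le2$, because $p_{j+1}$ has a deficit or a residual arc to one. On the other hand $l(p_j)\ge3$, because its residual pairs lead only to a hub or to a retired node.

If $j=1$, then $p_j$ has no outgoing residual pair and rises until it is retired.

Suppose $j\ge2$. Until chute $j$ is used, the only roots that can be selected are $p_j$ and $q_2$, and the latter can only merge into $q_1$. So the sides remain without excess while $p_j$ rises to $l(h_j)+1$. It then merges along its chute, which sends exactly $K$ units into the hub and splits. This release satisfies (O2).

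The node $p_j$ is again a strong singleton. Every other strong root created by this merger has label at most $l(h_j)<l(p_j)$. Thus $p_j$ is the unique highest unretired strong root, and its only residual pair leads to the retired node $p_{j-1}$. It is retired before any other root is selected, either by ordinary relabelings or by a global one. No flow can then return through its chute, which proves (O1).

If $j<R$, no residual pair enters $p_{j+1}$, and its only possible merger is into the deficit at $p_{j+2}$. Its excess is therefore unchanged until event $j+1$, which must occur before the execution ends. □

Lemmas 3.4, 4.1, and 5.2 prove Theorem 3.1.

**Remark 5.1.** All finite data are integers of absolute value $O(k^3d)$. Each infinite capacity may be replaced by a multiple of $N$ exceeding the sum of all absolute weights and finite capacities, since no such arc can become saturated. The examples therefore need only polynomially bounded capacities.

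**Remark 5.2.** Take $d=k$ and let the cross arcs form a perfect matching. Deleting the two hubs then leaves disjoint paths. Thus $\Omega(n^2)$ mergers and $\Omega(n^3)$ arc updates occur even when $G$, without source and sink, is planar and has treewidth at most three.

## 6. A Lower Bound for All Selection Rules

Without labels, one source of repeated work remains. A merger pushes the entire excess, even when only part of it is needed.

**Theorem 6.1.** *For every $n\ge2$, there is a network with $m=n-1$ on which every sequence of mergers from the simple tree to an optimal tree has length at least $m+n-2$. For $n\ge4$ and every $m$ with $n-2\le m\le n-2+\lfloor n^2/4\rfloor$, there is a network on which every such sequence has length at least $m+n-4$.*

**Proof.** We begin with the second statement. Put $h=m-n+2$, $\eta=h+1$, and $B=10n\eta$. Take two stars, on $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ nodes. Every leaf has weight $-B$ and an arc of capacity $B+3\eta$ from its center. A center with $r$ leaves has weight $rB+\eta$ in the first star and $rB-\eta$ in the second. Add $h$ distinct *links* of capacity one, from nodes of the first star to nodes of the second.

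An optimal tree minimizes the total positive excess over all pseudoflows. Indeed, no residual pair leaves its strong set, so no pseudoflow gives that set a smaller excess.

Saturating the links and balancing every leaf gives total positive excess one. The weights sum to zero, so in an optimal tree the total positive excess and the total deficit are each at most one. The first star has excess $\eta$ minus the flow on the links, so all links are saturated. Each star arc then has flow within $\eta$ of $B$. Hence every arc has been a merger arc, and every star arc is in the final tree.

Now suppose a star arc $a$ is used for the first time while another arc of the same star is still unused. Let $Q$ consist of the center and the leaves whose star arcs are in the tree. Two star arcs carry no flow, and each other leaf accounts for at most $B+3\eta$ of the center's weight. Therefore
$$\mathrm{ex}(Q)\ge rB-\eta-(r-2)(B+3\eta)-h\ge2B-3n\eta>B+3\eta+h.$$
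Since $Q$ lies in one branch, it contains the root, which holds this excess. A leaf cannot receive that much flow, so the root is the center. The merger therefore splits $a$ at once, and $a$ must be used again.

In each star, all arcs but one are thus used at least twice. The total is at least $m+n-4$.

For the first statement, take a single star on $n$ nodes, with $h=0$, $\eta=1$, and center weight $(n-1)B+1$. An optimal tree has total positive excess one and no deficit, so the same argument applies. It gives $m+n-2$ mergers. □

## 7. A Matching Upper Bound for Parametric Sequences

A *monotone sequence* is a list of weight vectors $w^1\le\dots\le w^\kappa$. It represents nondecreasing source capacities and nonincreasing sink capacities. Stage 1 starts from the simple tree. Each later stage raises the weights and renormalizes the preceding tree. Every stage continues with mergers from strong to weak nodes until the tree is optimal.

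**Theorem 7.1.** *For every network with $n\ge2$ and every monotone sequence, the mergers can be chosen, as a function of the whole sequence, so that their total number over all stages is at most $m+n-2$.*

We first find one flow that certifies all the minimum cuts. We then construct an ordered list of at most $m+n-2$ candidate mergers. Finally, we give a selection rule that uses each candidate at most once.

### 7.1. A Common Target for All Stages

We remove degeneracy by the perturbation familiar from strongly feasible bases (Cunningham 1976).

**Lemma 7.1.** *We may assume that every weight increases strictly from stage to stage, every tree arc is free, and every root has nonzero excess.*

**Proof.** Whether a branch is strong, and whether an edge splits, are both decided by tests of the form $w^i(X)+\gamma>0$. Here $X$ is the branch or the subtree below the edge, and $\gamma$ is a sum of finite capacities with coefficients in $\{0,1,-1\}$. There are finitely many such expressions.

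Subtract $\varepsilon_i$ from every coordinate of $w^i$, where $\varepsilon_1>\dots>\varepsilon_\kappa>0$ are sufficiently small. Every test keeps its outcome, so the possible merger sequences are unchanged. No expression is now zero, which excludes nonfree tree arcs and roots of zero excess. □

A *$b$-flow* is a pseudoflow whose outflow minus inflow at each node $v$ is $b_v$. The next lemma is a form of the known connection between parametric cuts and separable convex minimization (Fujishige 1980, Gallo et al. 1989).

**Lemma 7.2.** *There is a vector $b$ admitting a $b$-flow such that, for every $b$-flow and every $i$, no residual pair leaves the set*
$$S_i=\{v: b_v\le w^i_v\}.$$

**Proof.** Choose increasing continuous bijections $\varphi_v:\mathbb R\to\mathbb R$ with $\varphi_v(w_v^i)=i$. The vectors that admit a flow form a nonempty polyhedron. Let $b$ minimize the coercive function $\sum_v\int_0^{b_v}\varphi_v$ over it.

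If $(u,v)$ is residual for a $b$-flow, a small push increases $b_u$ and decreases $b_v$. Minimality gives $\varphi_u(b_u)\ge\varphi_v(b_v)$. Since $S_i=\{v:\varphi_v(b_v)\le i\}$, it follows that $u\in S_i$ implies $v\in S_i$. □

Note that $S_1\subseteq\dots\subseteq S_\kappa$.

### 7.2. Plans

**Definition 7.1.** A *plan* for $b$ with *anchor* $\rho\in V$ consists of a $b$-flow $g$ and a linearly ordered set of *moves*. Every arc $a$ with $g_a>0$ is a *forward move*, and is assigned exactly one of three types:

- *full*, which requires $g_a=c_a$;
- *overshoot*, which requires $g_a<c_a$;
- *final*, which has no such requirement.

Every overshoot arc $(y,x)$ also contributes a *return move* $(x,y)$. There are no other moves. Final arcs and return moves are called *closing moves*. The order must satisfy:

**(P1)** Every forward move into a node precedes every move out of it.

**(P2)** A closing move is the last move out of its tail. No closing move leaves $\rho$.

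**(P3)** No move out of $y$ lies between an overshoot arc $(y,x)$ and its return.

By (P1), an overshoot arc precedes its return. By (P2), at most one overshoot arc enters a node, and if one does, no final arc leaves that node.

**Lemma 7.3.** *If a $b$-flow exists, then a plan for $b$ exists with any prescribed anchor. If $n\ge2$, some plan has at most $m+n-2$ moves.*

**Proof.** We use induction on $n+m$. A single node has the empty plan. If some arc is zero in some $b$-flow, delete it and apply induction. We may thus assume that every arc is positive in every $b$-flow. The graph is then acyclic, since flow around a directed cycle could be canceled. If $\rho$ is isolated, delete it and use any anchor for the rest.

Otherwise choose a node $v$ with no entering arc and a directed path $Q$ from $v$ to $\rho$. Possibly $v=\rho$. At least one arc leaves $v$.

Suppose first that the only arc leaving $v$ is the first arc $(v,x)$ of $Q$. Delete $v$, add $b_v$ to $b_x$, and take a plan with anchor $\rho$. Prepend $(v,x)$ as a final arc with flow $b_v$. Conditions (P1)–(P3) hold.

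In the remaining case, some arc $a=(v,x)$ is not on $Q$. Choose a $b$-flow $g$ that maximizes $g_a$, a quantity bounded by $b_v$.

If $g_a=c_a$, delete $a$, subtract $c_a$ from $b_v$, and add it to $b_x$. Take a plan with anchor $\rho$ and prepend $a$ as a full arc. The conditions hold because no arc enters $v$.

If $g_a<c_a$, let $U$ be the set of nodes reachable from $x$ in the residual graph of $g$, with $a$ and its reverse removed. Maximality gives $v\notin U$. Every arc leaving $U$ is saturated. Any arc other than $a$ that enters $U$ would have zero flow, so there is none. Since $Q$ starts outside $U$ and avoids $a$, we have $\rho\notin U$.

Restrict $g$ to the subgraphs induced by $U$ and by $V\setminus U$. For the net outflow vectors of these restrictions, induction gives a plan $\Pi'$ on $U$ with anchor $x$, and a plan $\Pi''$ on $V\setminus U$ with anchor $\rho$. Their flows, together with $g$ on the arcs between the two sets, form a $b$-flow.

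Insert each arc $(y,z)$ leaving $U$ into $\Pi'$ as a full arc. Place it just before the first move out of $y$, or at the end if there is none. Make $a$ an overshoot arc, and use the order
$$a,\quad \Pi'\text{ with the insertions},\quad (x,v),\quad \Pi''.$$
Condition (P1) holds because $a$ is the only arc entering $U$ and no arc enters $v$. The insertions preserve (P2) and (P3), since they precede the original moves out of their tails. The new return satisfies (P2) because $x$ is the anchor of $\Pi'$. It satisfies (P3) because every move between $a$ and its return has its tail in $U$.

For the count, restrict the graph to the support of a $b$-flow with minimal support. If no arc remains, there are no moves. Otherwise choose the head of an arc as anchor. The graph is acyclic, so some other node has no entering arc. Neither of these two nodes is the tail of a return, and every other node is the tail of at most one. There are thus at most $m$ forward moves and $n-2$ returns. □

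### 7.3. The Selection Rule

Fix a plan with at most $m+n-2$ moves for the vector $b$ of Lemma 7.2.

Each node scans its outgoing moves in plan order. Moves it has left behind are *passed*, and the first unpassed move is *current*. A node becomes *dead* as soon as it is strong and has no current move. It then stays dead, even if it later becomes weak. All other nodes are *live*. The *key* of a live node is the position of its current move in the plan, or $+\infty$ if it has none. This information is kept from stage to stage.

Scanning preference lists and returning surplus flow are familiar from stable flow algorithms (see Cseh and Matuschke 2019). Here the lists are supplied by the plan.

```
procedure follow-plan
begin
  while there is a live strong node do
    Let y be the live strong node of largest key,
      and let (y,z) be its current move;
    (a) If (y,z) is not residual or z is dead, y passes (y,z);
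    (b) Else, if (y,z) is a return and (z,y) is current at z,
          z passes (z,y);
    (c) Else, merge along (y,z);
  end
end
```

**Lemma 7.4.** *In case* (c), *the key of $z$ exceeds that of $y$, and $z$ is weak. If $(y,z)$ is a return, then $(z,y)$ has been passed.*

**Proof.** The node $z$ is live. For a forward move, the inequality between keys follows from (P1). A residual return implies positive flow on $(z,y)$, so that forward move has been used. It is not current, since case (b) did not apply. It has therefore been passed, and (P3) gives the inequality. By the choice of $y$, the node $z$ is weak. □

**Lemma 7.5.** *Over all stages, each move is used for at most one merger.*

**Proof.** We maintain in each branch a distinguished node, its *top*, with three properties.

**(T1)** The top of a weak branch is its root.

**(T2)** Every live node other than the top has a current move, and this move follows the tree edge toward the top.

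**(T3)** Keys of live nodes increase along every tree path toward the top.

Initially every node is a top. The properties are unaffected when a node dies.

In case (a), by (T3) and the choice of $y$, all other nodes on the path from $y$ to the top are dead. Make $y$ the top. Apart from $y$, only dead nodes change their direction toward the top. Also, $y$ is now dead or still has the largest key in the branch. The properties are preserved.

In case (b), suppose first that the arc $(z,y)$ is out of tree. Then $z$ is a top by (T2), and increasing its key does no harm. Suppose instead that the arc is in the tree. Then $y$ is the top: otherwise (T2) and (T3) would give $z$ the larger key, although an overshoot arc precedes its return. Make $z$ the top. The current move of $y$ now leads to the top. By (P3), $z$ is now dead or has a larger key than $y$.

In case (c), the move leads out of the branch of $y$, so $y$ is its top by (T2). The merger reroots that branch at $y$ and attaches it below $z$. By Lemma 7.4, the properties hold with the weak root as the top of the combined branch. All pushes go toward this top. Each piece split off takes its root as its top.

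At the end of a stage all strong nodes are dead, so we may reset every top to the root of its branch. The next renormalization again pushes only toward tops, and each piece split off takes its root as its top.

Now suppose $(y,z)$ has been used for a merger and is still current. None of the operations above reverses the direction of this edge toward the top. So it can leave the tree only by being saturated from $y$ to $z$. It can become residual again only after a merger on $(z,y)$.

By Lemma 7.4, no such merger is possible. If $(y,z)$ is an overshoot arc, it must be passed before its return is used. If $(y,z)$ is a return, the opposite move has already been passed. In the other cases $(z,y)$ is not a move. □

Each iteration passes a move or uses one for a merger, so the procedure terminates.

### 7.4. Optimality

A node that has ever been strong has nonnegative excess. A node that has never been strong has no outflow and has passed no move. An arc carries flow only if its forward move is current or passed. In particular, $f_a=0$ whenever $g_a=0$.

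Call a node *returning* if it has at some time been strong with a return as its current move. Such a node has passed all its forward moves.

**Lemma 7.6.** *If $(y,z)$ has been passed, at least one of the following holds:*

1. *$(y,z)$ is not residual;*
2. *$z$ was already dead when the move was passed;*
3. *$(y,z)$ is an overshoot arc and $z$ is returning.*

**Proof.** This is true when the move is passed, and the last two alternatives persist. Under the first, the arc is out of tree by Lemma 7.1, and its flow can change only after a merger on $(z,y)$. If $(y,z)$ is an overshoot arc, such a merger means that $z$ is returning. If $(y,z)$ is a return, then $y$ died on passing it, so no such merger occurs. □

Fix a stage $i$, and write $w=w^i$, $S=S_i$, and $W=V\setminus S$. By Lemma 7.2, arcs from $S$ to $W$ have $g=c$, and arcs from $W$ to $S$ have $g=0$. In particular, no overshoot arc joins the two sets, and no move leads from $W$ to $S$. For every node $y$,
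$$\mathrm{ex}(y)=(w_y-b_y)+\sum_{a\text{ into }y}(f_a-g_a)-\sum_{a\text{ out of }y}(f_a-g_a). \tag{3}$$
The first term is nonnegative on $S$ and strictly negative on $W$. Arcs with $g_a=0$ contribute nothing and are ignored below.

**Lemma 7.7.** *No node of $W$ is dead during stage $i$.*

**Proof.** By induction on the stages and the nesting of the sets $S_i$, no node of $W$ died in an earlier stage. Suppose one dies in this stage, and consider the first moment at which this happens. At that moment, alternative 2 of Lemma 7.6 applies to no move with head in $W$.

We prove the following for the closing moves out of nodes $x\in W$, by induction in plan order.

- **(A)** If the closing move is a final arc $a$, then $f_a\le g_a$.
- **(B)** If it is the return of an overshoot arc $a$, and $a$ has been passed, then $f_a\ge g_a$.

Consider the closing move of $x$. Every arc into $x$ that is not an overshoot arc has $f\le g$. Indeed, either it has $g=c$, or it is a final arc from $W$, covered by (P1) and (A).

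Every passed arc out of $x$ that is not final has $f\ge g$. For a full arc this follows from Lemma 7.6. For an overshoot arc it follows from (B), since by (P3) its return precedes the closing move of $x$.

For (A), we may assume $f_a>0$. Then $x$ has been strong and has passed all its earlier moves. No overshoot arc enters $x$. Equation (3) gives $0\le\mathrm{ex}(x)\le g_a-f_a$.

For (B), the claim is immediate if $a$ is saturated. Otherwise $x$ is returning, by Lemma 7.6. No final arc leaves $x$, and (3) gives $0\le\mathrm{ex}(x)\le f_a-g_a$.

Now let $y\in W$ be a node that has just died. It has passed all its moves. By Lemma 7.6 and (B), every arc out of $y$ has $f\ge g$. An overshoot arc into $y$ has zero flow, because its return has been passed and is not residual. Every other arc into $y$ has $f\le g$, as above. Equation (3) yields $\mathrm{ex}(y)\le w_y-b_y<0$, although $y$ is strong. □

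**Lemma 7.8.** *When follow-plan stops in stage $i$, the strong nodes are exactly $S$, and the tree is optimal.*

**Proof.** Every live node is now weak and has excess at most zero. We prove the following for the moves with tails in $S$, by induction in plan order.

- **(C)** For a forward move $a=(y,z)$, either $f_a\ge g_a$, or $z$ is dead, or $a$ is an overshoot arc and $z$ is returning.
- **(D)** For the return of $a=(y,x)$, either $f_a\le g_a$ or $y$ is dead.

For a passed move, both follow from Lemma 7.6.

Suppose the forward move $a=(y,z)$ has not been passed. Then $y$ is neither dead nor returning. Arcs into $y$ come from $S$, and have $f\ge g$ by (P1) and (C). Earlier arcs out of $y$ have $f\le g$: they are full, or they are overshoot arcs covered by (P3) and (D). Later arcs out of $y$ have zero flow. Equation (3) gives $0\ge\mathrm{ex}(y)\ge g_a-f_a$, which proves (C).

Suppose the return of $a=(y,x)$ has not been passed. Then $x$ is live. No other arc into $x$ is an overshoot arc, so these arcs have $f\ge g$ by (C). All arcs out of $x$ precede the return and have $f\le g$, as in the previous paragraph. Equation (3) gives $0\ge\mathrm{ex}(x)\ge f_a-g_a$, which proves (D).

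By (C) and Lemma 7.7, every arc from $S$ to $W$ is saturated. Arcs from $W$ to $S$ have zero flow. Thus no residual pair leaves $S$, and by Lemma 7.1 no tree edge joins $S$ to $W$.

Suppose a node $y\in S$ had a deficit. It would never have been strong, so it would have no outflow and would be neither dead nor returning. Then (C) and (3) would give $\mathrm{ex}(y)\ge0$, a contradiction. Since roots have nonzero excess, every branch in $S$ is strong. Every strong node is dead, so by Lemma 7.7 none lies in $W$. □

Lemmas 7.3–7.5 and 7.8 prove Theorem 7.1.

## 8. Comparing the Labeling Variants, Arbitrary Rules, and Push-Relabel

The labeling variants perform $O(mn)$ mergers (Hochbaum 2008, Corollary 6.5 and §7), and each merger updates fewer than $n$ arcs. With Theorem 3.1, their worst-case counts are therefore $\Theta(mn)$ mergers and $\Theta(mn^2)$ arc updates. The hybrid variant has the same worst case, since it permits the executions of both variants. No data structure that handles these mergers one at a time can improve the $O(mn\log n)$ running time by more than a logarithmic factor.

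For push-relabel, the highest label rule alone gives $O(n^2\sqrt m)$ time. For pseudoflow with complete arc-by-arc renormalization after each merger, no order of scanning a branch and its arcs gives such a saving. The worst case is of order $n^3$ on sparse graphs and $n^4$ on dense ones, against $n^{5/2}$ and $n^3$ for push-relabel.

Theorems 6.1 and 7.1 show that the large number of mergers comes from the selection rule. On the networks of Theorem 3.1, the labeling variants use $\Omega(n)$ times as many mergers as necessary. From the simple tree, no lower bound valid for all rules can exceed $m+n-2$, even for a parametric sequence known in advance.

We have not treated delayed normalization, pseudoflow-simplex, or other initial trees. We also leave open whether the input-order condition in part 3 of Theorem 3.1 can be removed, and whether $O(m+n)$ mergers can be selected efficiently without first solving the problem.
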